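# Mixture and empirical estimators for the Gibbs sampler with any number of components

Claude

*Autonomous unpublished manuscript*

## Summary

Liu, Wong & Kong proved that, in a stationary Gibbs sampler with two components, Rao–Blackwellization never increases the variance of the average of a function of one component. We remove the restriction to two components, retaining stationarity. If each conditional mean is evaluated at the moment of the update, an exact identity shows that the variance cannot increase, whatever the run length and whatever invariant transitions update the other components. If it is evaluated instead on the states stored after each systematic sweep, the guarantee holds only for the first and last components. For the $i$th of $d$ components, with $1<i<d$, the largest possible variance ratio then lies between $L$ and $L+2$, where $L=16(i-1)(d-i)/\{27(d-1)\}$. The supremum over $d$ of the largest limiting ratio is found exactly. For additive functions of a Markov random field under systematic scan, the largest limiting ratio is determined by a Lovász number.

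*Some key words:* Data augmentation; Finite-sample variance; Lovász number; Metropolis-within-Gibbs; Rao–Blackwellization; Systematic scan.

## 1. Introduction

Let $X=\{x(1),\ldots,x(d)\}$ have distribution $\pi$, where $d\ge2$ and each component may be a vector. A sweep of the systematic scan Gibbs sampler redraws $x(1),\ldots,x(d)$ in turn, taking $x(j)$ from its conditional distribution given the remaining components $X^{[-j]}$. Write $X_{k,j}$ for the state just after $x(j)$ is redrawn in sweep $k$, and $X_k=X_{k,d}$. Throughout, the chain starts from $X_0\sim\pi$ and all functions considered have finite variance.

Suppose that $t$ depends on $x(i)$ alone, and put $s(X)=E_\pi(t\mid X^{[-i]})$. Three unbiased estimators of $E_\pi(t)$ are

$$
\hat\mu=\frac1n\sum_{k=1}^n t(X_k),\qquad
\tilde\mu=\frac1n\sum_{k=1}^n s(X_{k,i}),\qquad
\check\mu=\frac1n\sum_{k=1}^n s(X_k). \tag{1}
$$

The first is the empirical estimator. We call the others the *running* and the *stored* mixture estimators. Both are versions of the Rao–Blackwellization proposed by Gelfand & Smith (1990), and for $d=2$ they agree up to a shift in time. For that case Liu, Wong & Kong (1994, Theorem 4·1) proved that $\operatorname{var}(\check\mu)\le\operatorname{var}(\hat\mu)$ for every $n$. Their argument uses the interleaving of two reversible marginal chains, which makes the autocovariances monotone. With three components a marginal process need not even be Markov.

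Later comparisons have mostly concerned asymptotic variance; see Robert & Roberts (2021) for a survey. Geyer (1995) showed that conditioning can increase it, while McKeague & Wefelmeyer (2000) showed that conditioning on the preceding state reduces it for reversible chains. The closest work is that of Berg, Zhu & Clayton (2019), who treat systematic scans with any number of components under geometric drift conditions. Their Corollary 2 shows that conditioning at every update reduces the asymptotic variance, and the same conclusion for $\tilde\mu$ can be deduced from their Corollary 1. We know of no earlier finite-sample comparison for general systematic scans, or worst-case analysis of $\check\mu$. Three questions are considered here.

*The running estimator.* Does the two-component theorem hold for all $d$ and $n$? It does, and the reduction in variance is an explicit sum of squares. No reversibility, ergodicity or time homogeneity is needed, and the other components may be updated by Metropolis or other invariant transitions.

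*The stored estimator.* Does it matter when the conditional mean is evaluated? For every $1<i<d$ there are targets for which $\check\mu$ is worse than $\hat\mu$. We determine the largest possible variance ratio to within an additive constant of two. For a middle component it is about $4d/27$.

*Sums over components.* If each term of an additive function is Rao–Blackwellized, is the sum estimated at least as well? As $n\to\infty$, this is guaranteed for all Markov random fields on a graph exactly when the graph is bipartite. For other graphs we find the largest weight that can safely be given to the mixture estimator.

Two elementary lemmas are given in §2. The three questions are answered in §§3, 4 and 5, and §6 contains a numerical example.

## 2. Preliminaries

We write $\langle A,B\rangle=E(AB)$ and $\|A\|^2=E(A^2)$, both for random variables and for functions of $X\sim\pi$. A *Gibbs update* redraws a block of components from its conditional distribution given the rest. Its operator, the conditional expectation given the rest, is an orthogonal projection of $L^2(\pi)$. The operator for $x(j)$ is denoted by $P_j$.

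**Lemma 2·1.** *In a Markov chain whose states all have distribution $\pi$, let $V$ be obtained from $U$ by a Gibbs update with operator $P$, and let $Pg=0$. Then $g(V)$ has mean zero given $U$ and all earlier states, and $g(U)$ has mean zero given $V$ and all later states.*

*Proof.* The pair $(U,V)$ is exchangeable, so $E\{g(V)\mid U\}=Pg(U)$ and $E\{g(U)\mid V\}=Pg(V)$. Now use the Markov property. □

Let $\Lambda(\rho,z)$ be the operator norm of the matrix with rows $(\rho,0)$ and $(z,1)$:

$$
\Lambda(\rho,z)=\tfrac12\left[\{(1+\rho)^2+z^2\}^{1/2}+\{(1-\rho)^2+z^2\}^{1/2}\right].
$$

Its square is the larger root $r$ of $(r-1)(r-\rho^2)=rz^2$, and $1$ lies between the roots. Hence

$$
(r-1)(r-\rho^2)\le rz^2\qquad\{1\le r\le\Lambda^2(\rho,z)\}. \tag{2}
$$

**Lemma 2·2.** *Suppose that $\langle T,W\rangle=n>0$ and $\langle S,W\rangle=n\rho$. Let $\perp$ denote the part orthogonal to $W$. If $\|(S-T)^\perp\|\le zn/\|W\|$, then $\|S\|\le\Lambda(\rho,z)\|T\|$.*

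*Proof.* With $u=n/\|W\|$ and $v=\|T^\perp\|$, we have $\|T\|^2=u^2+v^2$ and $\|S\|^2\le\rho^2u^2+(zu+v)^2$. □

## 3. The running mixture estimator

### 3·1. General description

In this section $t$ may be any function of $X$.

**Definition 1.** *A scheme for $t$ is a Markov chain, started from $\pi$ and not necessarily homogeneous, which passes through states $U_1,V_1,U_2,V_2,\ldots$ as follows:*

(a) *$V_k$ is obtained from $U_k$ by a Gibbs update, with operator $\Pi_k$;*

(b) *$U_{k+1}$ is obtained from $V_k$ by a finite, possibly empty, sequence of transitions, each of which preserves $\pi$ and leaves the value of $t$ unchanged.*

If $t$ depends only on $x(i)$, we may take the steps (a) to be the updates of $x(i)$, and the steps (b) to be any invariant updates of the other components. For general $t$, any sequence of Gibbs updates is a scheme, with no steps of type (b).

Put $t_k=t(V_k)=t(U_{k+1})$ and $s_k=\Pi_kt(U_k)=\Pi_kt(V_k)$, and define

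$$
T=\sum_{k=1}^nt_k,\qquad S=\sum_{k=1}^ns_k,\qquad W=T-S+s_1. \tag{3}
$$

The estimators $\hat\mu=T/n$ and $\tilde\mu=S/n$ generalize those in (1).

### 3·2. Covariance structure

The following property takes the place of interleaving.

**Lemma 3·1.** *If $Y$ is any state of a scheme from $V_1$ to $U_{n+1}$ inclusive, then $E(W\mid Y)=t(Y)$. Consequently $\langle W,g(Y)\rangle=\langle t,g\rangle$ for every $g\in L^2(\pi)$.*

*Proof.* Let $Y$ lie between $V_k$ and $U_{k+1}$, so that $t(Y)=t_k$. Regrouping (3) gives

$$
W=\sum_{l=2}^{k}(t-\Pi_lt)(U_l)+t(Y)+\sum_{l=k+1}^n(t-\Pi_lt)(V_l).
$$

By Lemma 2·1, each term in the two sums has mean zero given $Y$. □

For a pure Gibbs sampler and centred $t$, the variable $W$ is the score of the path when $\pi$ is tilted in the direction $t$. Such scores underlie the information bounds of Greenwood, McKeague & Wefelmeyer (1998). A limiting form of the covariance identity appears in Berg et al. (2019, Corollary 1).

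**Theorem 3·1.** *For every scheme and every $n\ge1$,*

$$
n^2\{\operatorname{var}(\hat\mu)-\operatorname{var}(\tilde\mu)\}
=nE(t_1-s_1)^2+\sum_{k=2}^nE(s_k-s_1)^2\ \ge\ 0. \tag{4}
$$

*If all the $\Pi_k$ are equal, then also $\operatorname{var}\{(1-w)\hat\mu+w\tilde\mu\}\ge\operatorname{var}(\tilde\mu)$ for $w\le1$.*

*Proof.* Take $E_\pi(t)=0$. Lemma 3·1 gives $\langle W,t_k\rangle=\|t\|^2$ and $\langle W,s_k\rangle=\langle t,\Pi_kt\rangle=\|s_k\|^2$. Therefore

$$
\|T\|^2-\|S-s_1\|^2=\langle W,T+S-s_1\rangle=n\|t\|^2+\sum_{k=2}^n\|s_k\|^2.
$$

On the other hand,

$$
\|S\|^2-\|S-s_1\|^2=\|s_1\|^2+2\sum_{k=2}^n\langle s_1,s_k\rangle.
$$

Subtracting and completing the squares, we obtain

$$
\|T\|^2-\|S\|^2=n(\|t\|^2-\|s_1\|^2)+\sum_{k=2}^n\|s_k-s_1\|^2,
$$

which is (4).

Let $M=T-S$. Its terms $t_k-s_k$ are uncorrelated by Lemma 2·1, so $\|M\|^2=nE(t_1-s_1)^2$ when the $\Pi_k$ are equal. Then (4) gives $2\langle M,S\rangle=\|T\|^2-\|S\|^2-\|M\|^2\ge0$. It follows that $\|S+(1-w)M\|\ge\|S\|$ for $w\le1$. □

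Theorems 4·1 and 4·2 of Liu et al. (1994) are the case of two alternately updated components. The inequalities extend to random visiting orders chosen independently of the states, because both estimators are unbiased given the order. The averages are then taken over the first $n$ steps of type (a).

Example 2 of Liu et al. (1994) shows that conditioning a function of both components on one of them can increase the variance. Conditioning on each in turn cannot.

**Corollary 3·1.** *Let $(x_k,y_k)$ be the output of a stationary two-component systematic scan. For every $t(x,y)$ and every $n$,*

$$
\operatorname{var}\Big[\frac1{2n}\sum_{k=1}^n\{E_\pi(t\mid x_k)+E_\pi(t\mid y_k)\}\Big]\le\operatorname{var}\Big\{\frac1n\sum_{k=1}^nt(x_k,y_k)\Big\}.
$$

*Proof.* Apply Theorem 3·1 to the $2n$ updates producing $y_1,x_2,\ldots,y_n,x_{n+1}$. The left side is at most the variance of the mean of $n^{-1}\sum t(x_k,y_k)$ and $n^{-1}\sum t(x_{k+1},y_k)$, a combination of the kind studied by Greenwood, McKeague & Wefelmeyer (1996). These two averages have equal variances, because $(x_1,y_1,\ldots,y_n,x_{n+1})$ is distributed as its reversal. Their mean has no larger variance. □

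## 4. The stored mixture estimator

### 4·1. The worst-case ratio

We return to the systematic scan and the estimators (1). For nonconstant $t\{x(i)\}$ let $r_n=\operatorname{var}(\check\mu)/\operatorname{var}(\hat\mu)$. The denominator is positive by Lemma 3·1. Define

$$
R(d,i)=\sup_{\pi,t,n}r_n,\qquad R_\infty(d,i)=\sup_{\pi,t}\ \limsup_{n\to\infty}r_n,
$$

and put

$$
\ell=\frac{(i-1)(d-i)}{d-1},\qquad
\kappa(\ell)=\max_{0\le\rho\le1}\Lambda^2\{\rho,\,2(1-\rho)(\ell\rho)^{1/2}\}.
$$

**Theorem 4·1.** *If $i=1$ or $i=d$, then $R(d,i)\le1$. If $1<i<d$, then:*

(a) *$R_\infty(d,i)>1$;*

(b) *$\frac{16}{27}\ell<R_\infty(d,i)\le R(d,i)\le\frac{16}{27}\ell+2$;*

(c) *$R_\infty(d,i)\le\kappa(\ell)\le\kappa(i-1)$, and $R_\infty(d,i)\to\kappa(i-1)$ as $d\to\infty$ with $i$ fixed.*

*The lower bounds remain true if $\pi$ is required to have a positive density on a cube, the components being vectors.*

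For example, the second component can lose a limiting factor arbitrarily close to $\kappa(1)\approx1{\cdot}64$ and no more, however large $d$ is. The loss is always avoidable, since $X_{k,i}$, and hence $\tilde\mu$, can be assembled from the stored states $X_{k-1}$ and $X_k$.

The first assertion follows from Theorem 3·1, because $s(X_k)=s(X_{k,d})$ if $i=d$, and $s(X_k)=s(X_{k+1,1})$ if $i=1$. For the rest of §4 we assume $1<i<d$ and write

$$
a=i-1,\quad b=d-i,\quad m=a+b,\quad L=\tfrac{16}{27}\ell.
$$

Let $c_j=a/m$ for $1\le j\le b$, and $c_j=-b/m$ for $b<j\le m$. Then $\sum c_j=0$ and $\sum c_j^2=ab/m=\ell$.

Number the components $0,1,\ldots,m$ in cyclic order, beginning with $x(i)$. A state is thus stored after each update of component $b$.

### 4·2. Upper bounds

Standardize $t$ to have mean zero and variance one, and put $\rho=\|s\|^2$ and $\sigma^2=\rho(1-\rho)$. If $\rho$ is $0$ or $1$, then $r_n=\rho$, so we assume $0<\rho<1$. Let $Y_{k,0}=X_{k,i}$, and let $Y_{k,j}$ be the state $j$ updates later. This is a scheme with $V_k=Y_{k,0}$ and $U_{k+1}=Y_{k,m}$. For $\check S=\sum_ks(Y_{k,b})$, Lemma 3·1 gives

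$$
\langle T,W\rangle=n,\qquad\langle\check S,W\rangle=n\rho,\qquad N=\|W\|^2=n(1-\rho)+\rho. \tag{5}
$$

**Lemma 4·1.** *We have $r_n\le n\sigma^2+\rho^2$ and $r_n\le\Lambda^2(\rho,z_n)$, where*

$$
z_n=\sigma\{2(\ell N/n)^{1/2}+n^{-1/2}\}.
$$

*Proof.* The first bound follows from $\|\check S\|^2\le n^2\rho$ and $\|T\|^2\ge n^2/N$. For the second, define

$$
Z=\sum_{k=1}^n\sum_{j=1}^mc_j\{s(Y_{k,j})-s(Y_{k,j-1})\},\qquad B=\frac am s_1+\frac bm s_{n+1}.
$$

The inner sum equals $s(Y_{k,b})-(as_k+bs_{k+1})/m$. Hence, by (3),

$$
\check S-T=Z+B-W.
$$

We bound $Z$ by a forward–backward martingale decomposition, as in Lyons & Zheng (1988). Let $Q_j$ be the operator of component $j$, and let $g_j=s-Q_js$. For $j\ge1$ we have $Q_jt=t$, so

$$
\|g_j\|=\|(I-Q_j)(s-\rho t)\|\le\|s-\rho t\|=\sigma.
$$

Update $j$ leaves $Q_js$ unchanged, and therefore

$$
Z=\sum_{k,j}c_jg_j(Y_{k,j})-\sum_{k,j}c_jg_j(Y_{k,j-1}).
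$$

Each sum has uncorrelated terms of mean zero, by Lemma 2·1. Thus $\|Z\|\le2\sigma(n\ell)^{1/2}$.

Also $\|B\|^2\le\rho$ and $\langle B,W\rangle=\rho$, so that $\|B^\perp\|^2\le\rho-\rho^2/N=n\sigma^2/N$. Together these bounds give $\|(\check S-T)^\perp\|\le z_nn/N^{1/2}$, and Lemma 2·2 applies. □

*Proof of the upper bounds in Theorem* 4·1. Since $z_n\to2(1-\rho)(\ell\rho)^{1/2}$, we have $R_\infty\le\kappa(\ell)$. Moreover $\kappa$ is increasing and $\ell\le i-1$.

For (b), suppose that $r=r_n\ge L+2$, and put $D=r-\rho^2$. The first bound of Lemma 4·1 gives $1/n\le\sigma^2/D$. Hence $N/n\le(1-\rho)r/D$ by (5), and

$$
z_n\le D^{-1/2}\{2(1-\rho)(\ell\rho r)^{1/2}+\rho(1-\rho)\}.
$$

The second bound and (2) now give

$$
D(r-1)^{1/2}\le2r(1-\rho)(\ell\rho)^{1/2}+\rho(1-\rho)r^{1/2}. \tag{6}
$$

Put $\phi=\{27\rho(1-\rho)^2/4\}^{1/2}$ and $\omega=\{L/(r-1)\}^{1/2}$. Then $\phi\le1$, and our supposition says that $1/(r-1)\le1-\omega^2$. Dividing (6) by $r(r-1)^{1/2}$, we find

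$$
1\le\phi\omega+\frac{\rho(1-\rho)}{\{r(r-1)\}^{1/2}}+\frac{\rho^2}r
<\phi\omega+\frac\rho{r-1}\le\phi\omega+\rho(1-\omega^2).
$$

If $\rho\le\frac12$, the last expression is at most $\omega+\frac12(1-\omega^2)\le1$. If $\rho>\frac12$, its maximum over $\omega$ is

$$
\rho+\phi^2/(4\rho)=\rho+\tfrac{27}{16}(1-\rho)^2\le1.
$$

In both cases we have a contradiction. □

### 4·3. Construction of samplers

The examples are first built from projections of a Euclidean space and then converted into Gibbs samplers. In §§4·3 and 4·4 the letters $t$ and $s$ denote vectors.

**Definition 2.** *A linear sampler is given by orthogonal projections $Q_0,\ldots,Q_m$ of a Euclidean space and a nonzero vector $t$ fixed by $Q_1,\ldots,Q_m$. Its state $\xi$ is standard normal. Update $j$ replaces $\xi$ by $Q_j\xi+(I-Q_j)\xi'$, where $\xi'$ is a fresh standard normal vector.*

Let $\xi_{k,j}$ be the state after update $j$ of cycle $k$. Put $s=Q_0t$ and, when the limit exists,

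$$
v(f)=\lim_{n\to\infty}n^{-1}\operatorname{var}\Big(\sum_{k=1}^nf\cdot\xi_{k,b}\Big).
$$

The conversion uses additive secret sharing, a standard cryptographic device (Karnin, Greene & Hellman, 1983).

**Lemma 4·2.** *Suppose that the ranges of $Q_0,\ldots,Q_m$ have only the origin in common. Then there are $d$-component targets with positive density on a cube, and functions of $x(i)$, for which the limits of $n\operatorname{var}(\hat\mu)$ and $n\operatorname{var}(\check\mu)$ exist and are arbitrarily close to $v(t)$ and $v(s)$.*

*Proof.* The product $K=Q_{b+1}\cdots Q_mQ_0\cdots Q_b$ has norm less than one, since a vector whose length it preserves must be fixed by every factor. The lag-$k$ autocovariance of $f\cdot\xi_{1,b},f\cdot\xi_{2,b},\ldots$ is $f\cdot K^kf$. Hence $v(f)=f\cdot(I+K)(I-K)^{-1}f$, and $v(t)$ and $v(s)$ are continuous under small changes of the projections.

Choose a basis $H_0$ of the range of $Q_0$, and for $j\ge1$ a basis $\{t\}\cup H_j$ of the range of $Q_j$. Enlarge the space and move each vector of each $H_j$ slightly in a new direction of its own. The projections onto the resulting spans differ arbitrarily little from the original ones. We may therefore assume that $t$ and all the vectors of $H_0,\ldots,H_m$ are linearly independent.

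The scalar products of these vectors with $\xi$ have a nonsingular normal distribution. Apply the standard normal distribution function to each. Call the result $\tau$ for $t$, and $\eta_j$ for the vectors of $H_j$.

Split $\eta_j$ into $m$ shares, distributed uniformly subject to having sum $\eta_j$ modulo one in each coordinate. Do this independently for each $j$, given $\xi$. Give one share of $\eta_j$ to every component except component $j$, and give $\tau$ to component $0$. This defines $\pi$. Its density is that of $(\tau,\eta_0,\ldots,\eta_m)$, evaluated at $\tau$ and the sums of the shares, and so is positive almost everywhere.

The components other than $j$ hold all the shares of $\eta_j$, and they hold $\tau$ if $j\ge1$. They lack one share of every other $\eta_l$, and the remaining shares of those vectors are independent uniform noise. Their information about $\xi$ is therefore exactly $Q_j\xi$.

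For $f$ in the sum of the ranges, $f\cdot\xi$ is a function of $X$. We have shown that the Gibbs operator of component $j$ maps it to $(Q_jf)\cdot\xi$. Thus $t\cdot\xi$ is a function of component $0$ with conditional mean $s\cdot\xi$, and both functions have the same autocovariances as in the linear sampler. □

Next we prescribe the martingale increments of the estimators and fit projections to them. Fitting a worst case to finitely many vectors is an idea familiar from the analysis of optimization methods (Taylor, Hendrickx & Glineur, 2017).

**Lemma 4·3.** *Let $\alpha_0,\ldots,\alpha_m,\gamma_0,\ldots,\gamma_m$ be linearly independent vectors, and put $t=\sum\alpha_j$, $e=\sum\gamma_j$ and $s=t-e$. Suppose that:*

(i) *$\alpha_j$ and $\gamma_j$ are orthogonal to $t$ for $j\ge1$, while $\alpha_0$, $\gamma_0$ and $e$ are orthogonal to $s$;*

(ii) *$\sum_{k<j}\gamma_k\cdot\gamma_j=\sum_{j>b}e\cdot\gamma_j$;*

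(iii) *$\sum_{k<j}\alpha_k\cdot\gamma_j=0$.*

*Here the double sums run over $0\le k<j\le m$. Then*

$$
R_\infty(d,i)\ge\sum_j|\alpha_j-\gamma_j|^2\Big/\sum_j|\alpha_j|^2. \tag{7}
$$

*Proof.* For $0\le j\le m+1$ define

$$
p_j=p_0+\sum_{k<j}\alpha_k,\qquad q_j=q_0+\sum_{k<j}\gamma_k-1(j>b)\,e.
$$

By linear independence, we can choose $p_0$ and $q_0$ so that $p_j$ and $q_j$ are orthogonal to both $\alpha_j$ and $\gamma_j$ for every $j\le m$. Summing $p_j\cdot\gamma_j=0$ over $j$ and using (iii) gives $p_0\cdot e=0$. Summing $q_j\cdot\gamma_j=0$ and using (ii) gives $q_0\cdot e=0$.

Let $Q_0$ project onto the span of $s,p_0,q_0$. For $j\ge1$, let $Q_j$ project onto the span of $t,p_j,q_j$. Then $Q_0e=0$, so $Q_0t=s$. Also $Q_j\alpha_j=Q_j\gamma_j=0$ for all $j$.

In the resulting linear sampler, update $j$ preserves $p_j\cdot\xi$ and $q_j\cdot\xi$. We have $\alpha_j=p_{j+1}-p_j$ and $\gamma_j=q_{j+1}-q_j+1(j=b)e$, with $p_{m+1}=p_0+t$ and $q_{m+1}=q_0$. Telescoping therefore gives

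$$
\begin{aligned}
\sum_j\alpha_j\cdot\xi_{k,j}&=t\cdot\xi_{k,b}+p_0\cdot(\xi_{k+1,0}-\xi_{k,0}),\\
\sum_j\gamma_j\cdot\xi_{k,j}&=e\cdot\xi_{k,b}+q_0\cdot(\xi_{k+1,0}-\xi_{k,0}),
\end{aligned}
$$

where the first line also uses $t\cdot\xi_{k,m}=t\cdot\xi_{k,b}$.

Each term on the left depends only on the fresh noise of its own update. The last terms on the right have bounded variance when summed over $k$. Hence $v(t)=\sum|\alpha_j|^2$ and $v(s)=\sum|\alpha_j-\gamma_j|^2$.

Finally, the intersection of the ranges is orthogonal to every $\alpha_j$ and $\gamma_j$, and so to $t$ and $s$. Removing it from each range changes neither $v(t)$ nor $v(s)$. Lemma 4·2 now gives (7). □

### 4·4. Lower bounds

Fix $\rho,\theta\in(0,1)$, and put $\sigma=\{\rho(1-\rho)\}^{1/2}$ and $\beta=\sigma/(1-\rho)$. Let $y_j=c_1+\cdots+c_j$, so that $y_0=y_m=0$ and $y_b=\ell$. Let $A=(A_1,\ldots,A_m)$ satisfy

$$
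\sum A_j=\beta,\qquad\sum A_jy_j=0. \tag{8}
$$

Take orthonormal vectors $t$ and $\nu$, and put $s=\rho t+\sigma\nu$ and $e=t-s$. Then $e\cdot s=0$ and $|e|^2=1-\rho$.

In two further $m$-dimensional spaces, orthogonal to each other and to $t$ and $\nu$, take regular simplices centred at the origin. Denote their vertices by $u_0,\ldots,u_m$ and $u'_0,\ldots,u'_m$, and scale them so that

$$
\sum|u_j|^2=4\theta(1-\theta)\sigma^2\ell,\qquad\sum|u'_j|^2=1-\theta.
$$

Define, for $1\le j\le m$,

$$
\begin{aligned}
\alpha_0&=e/(1-\rho)+u'_0,&\qquad\alpha_j&=A_j\nu+u'_j,\\
\gamma_0&=e+u_0,&\gamma_j&=-2\theta\sigma c_j\nu+u_j.
\end{aligned} \tag{9}
$$

**Lemma 4·4.** *The vectors* (9) *satisfy the hypotheses of Lemma* 4·3.

*Proof.* Their sums are $t$ and $e$, and (i) is immediate.

In a vanishing linear combination, the second simplex forces the coefficients of the $\alpha_j$ to be equal. The first simplex then does the same for the $\gamma_j$. Since $t$ and $e$ are linearly independent, all coefficients vanish.

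The left side of (ii) is $\frac12(|e|^2-\sum|\gamma_j|^2)=-2\theta\sigma^2\ell$. The right side is $2\theta\sigma^2\sum_{j>b}c_j$, which has the same value.

Finally, $\sum_{j>k}\gamma_j=2\theta\sigma y_k\nu+\sum_{j>k}u_j$. The sum in (iii) is therefore $2\theta\sigma\sum A_ky_k=0$. □

*Proof of the lower bounds in Theorem* 4·1. For (a), take $\rho=\theta=\frac12$ and $A=(0,\ldots,0,\beta)$. Since $m\ge2$, the span of the $u_j$ contains a vector $g$ with $g\cdot u_0=0$ and $g\cdot u_m$ as large as we please. Add $g$ to $\alpha_0$ and subtract it from $\alpha_m$.

This change preserves the sums, condition (i), condition (ii) and the argument for linear independence. It changes the sum in (iii) by $-g\cdot u_0=0$. However,

$$
\sum|\alpha_j-\gamma_j|^2-\sum|\alpha_j|^2=\sum|\gamma_j|^2-2\sum\alpha_j\cdot\gamma_j
$$

increases by $2g\cdot u_m$. The ratio in (7) can thus be made greater than one.

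Now let $m\ge3$, and put $h_j=y_j-\frac12c_j-\frac12\ell$ for $1\le j\le m$. On the ranges $j\le b$ and $j>b$, the $h_j$ form arithmetic progressions with mean zero and steps $\ell/b$ and $-\ell/a$ respectively. The vectors $\mathbf1$, $c$ and $h$ are therefore mutually orthogonal, and

$$
|h|^2=\frac{\ell^2}{12}\Big(b-\frac1b+a-\frac1a\Big)=\frac{\ell^2}{12}\Big(m-\frac1\ell\Big)>0.
$$

For any real $\lambda$, conditions (8) hold for

$$
A=\frac\beta m\mathbf1+2\lambda\sigma c-\frac{\ell(\beta+2\lambda\sigma)}{2|h|^2}\,h.
$$

As $\theta\to1$, the numerator of (7) tends to $\rho^2/(1-\rho)+|A+2\sigma c|^2$, and the denominator tends to $1/(1-\rho)+|A|^2$. Multiplying both by $1-\rho$ gives

$$
R_\infty(d,i)\ge\frac{\rho^2+(1+\lambda)^2z^2+\varepsilon}{1+\lambda^2z^2+\varepsilon}, \tag{10}
$$

where

$$
z^2=4\ell\rho(1-\rho)^2,\qquad
\varepsilon=\frac\rho m+\frac{3\rho\{1+2\lambda(1-\rho)\}^2}{m-1/\ell}.
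$$

If $d\to\infty$ with $i$, $\rho$ and $\lambda$ fixed, then $\ell\to i-1$ and $\varepsilon\to0$. When $\varepsilon=0$, the supremum of (10) over $\lambda$ is $\Lambda^2(\rho,z)$. Taking the supremum over $\rho$ completes the proof of (c).

If $L\le1$, the lower bound in (b) follows from (a). Suppose that $L>1$. Then $m\ge4\ell=27L/4$ and $m-1/\ell>23L/4$. Take $\rho=\frac13$ and $\lambda=1/L$, so that $z^2=L$ and

$$
L\varepsilon<\frac4{23}\Big(\frac13+\frac{49}9\Big)=\frac{208}{207}<\frac{10}9.
$$

The numerator of (10) minus $L$ times its denominator is $\frac{10}9+1/L+\varepsilon-L\varepsilon$, which is positive. Hence $R_\infty(d,i)>L$.

All these examples come from Lemma 4·2, so they have positive densities. □

For a given interior pair $(d,i)$, the exact values of $R$ and $R_\infty$ within the interval in (b) are left undetermined.

## 5. Additive functions

Let $t(X)=\sum_{j=1}^df_j\{x(j)\}$, and consider again the systematic scan. Applying the running estimator to each term gives

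$$
\tilde\mu=\frac1n\sum_{k=1}^n\sum_{j=1}^dP_jf_j(X_{k,j}).
$$

For $w\ge0$ put $\mu_w=(1-w)\hat\mu+w\tilde\mu$.

Let $G$ be a graph on $\{1,\ldots,d\}$ with at least one edge. We call $\pi$ a Markov random field on $G$ if the full conditional distribution of each component depends only on its neighbours. Let $\mathcal C$ be the set of correlation matrices whose entries vanish at all nonadjacent pairs of distinct vertices. Let $\vartheta$ be the largest eigenvalue attained in $\mathcal C$. This is the Lovász number of the complement of $G$ (Lovász, 1979).

**Theorem 5·1.** *For every Markov random field on $G$, every nonconstant additive $t$, every $w\ge0$ and every $n$,*

$$
\frac{\operatorname{var}(\mu_w)}{\operatorname{var}(\hat\mu)}\le\{\max(1,w\vartheta-1)+w(\vartheta/n)^{1/2}\}^2.
$$

*The supremum over $\pi$ and $t$ of the upper limit of this ratio, as $n\to\infty$, is $\{\max(1,w\vartheta-1)\}^2$.*

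*Proof.* Standardize $t$. Put $e_j=t-P_jt=f_j-P_jf_j$ and $\delta=\sum\|e_j\|^2$. If $j\ne k$ are nonadjacent, then $e_j$ does not depend on $x(k)$, so $\langle e_j,e_k\rangle=0$. Consequently $\|\sum e_j\|^2\le\vartheta\delta$. Since $\delta=\langle t,\sum e_j\rangle\le\|\sum e_j\|$, we obtain $\delta\le\vartheta$.

Let $T=n\hat\mu$ and $M=\sum_{k,j}e_j(X_{k,j})$. Then $n\mu_w=T-wM$ and $\|M\|^2=n\delta$. Regard $X_0$ as produced by a Gibbs update of all components, and count every later update as a step of type (a). Lemma 3·1 applies with $W=t(X_0)+M$. Together with Lemma 2·1, it gives

$$
\langle T,W\rangle=n,\quad\langle M,W\rangle=n\delta,\quad\|W\|^2=1+n\delta,\quad\|M^\perp\|^2=n\delta/\|W\|^2.
$$

By Lemma 2·2, the ratio of standard deviations is at most

$$
\Lambda\{1-w\delta,\,w(\delta/n)^{1/2}\}\le\max(1,|1-w\delta|)+w(\delta/n)^{1/2}.
$$

Since $0\le\delta\le\vartheta$, this proves the inequality.

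For sharpness, let $C\in\mathcal C$ be nonsingular and take $\pi=N(0,C^{-1})$. Let $t=u\cdot X$, where $Cu=\lambda u$ and $|u|=1$. Then $e_j=u_j(CX)_j$ and $\delta=1$. The state $X_{k,j}$ takes its first $j$ coordinates from $X_k$ and the others from $X_{k-1}$. Hence $M-\lambda T$ is a fixed linear function of $X_0-X_n$ and has bounded variance. As $\|M\|^2=n$, the ratio tends to $(1-w\lambda)^2$.

Mixing an extremal matrix with the identity makes $\lambda$ approach $\vartheta$. A single correlation near one, placed on an edge, makes $\lambda$ approach zero. These two choices give the stated supremum. □

Thus $\mu_w$ is asymptotically no worse than $\hat\mu$, for all such $\pi$ and $t$, exactly when $w\le2/\vartheta$.

If $G$ is bipartite, changing signs on one side turns any $C\in\mathcal C$ into $2I-C$, so $\vartheta=2$. Otherwise $G$ contains a cycle of odd length $k$. Placing the correlation $1/\{2\cos(\pi/k)\}$ on its edges shows that $\vartheta\ge1+1/\cos(\pi/k)>2$. Full Rao–Blackwellization therefore carries this guarantee precisely for bipartite graphs. For the complete graph $\vartheta=d$, and the largest limiting ratio at $w=1$ is $(d-1)^2$.

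## 6. An example

Let $d=10$ and $\pi=N(0,C^{-1})$, with $C=\frac12(I+\mathbf1\mathbf1^{\mathrm T})$. Up to location, this is the posterior distribution of ten independent normal effects after their sum has been observed with error. The eigenvalues of $C$ are $5{\cdot}5$ in the direction $\mathbf1$, and $0{\cdot}5$ in all directions orthogonal to it.

The variables $(CX_{k,j})_j$ are independent and standard normal. The telescoping argument of §5 then shows that, for $t=u\cdot X$,

$$
n\operatorname{var}(\mu_w)\to|(C^{-1}-wI)u|^2.
$$

The resulting limits are as follows.

| Function | $w=0$ | $w=2/d$ | $w=1$ |
|---|---|---|---|
| One effect | 3·60 | 2·92 | 0·97 |
| Sum of the effects | 0·33 | 0·0033 | 6·69 |

The running estimator improves the estimate of every single effect, in agreement with Theorem 3·1. Yet adding the ten improved estimates multiplies the variance for the sum by $20{\cdot}25$. The weight $2/d$ from Theorem 5·1 improves both estimates.

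Here the conditional means are linear, so the stored and running estimators differ only by end effects. The limiting losses of §4 require nonlinear conditional means, and the targets used to exhibit them were built for that purpose. They show that, for an interior component, a general guarantee is available for the running estimator but not for the stored one.

## References

Berg, S., Zhu, J. & Clayton, M. K. (2019). Control variates and Rao–Blackwellization for deterministic sweep Markov chains. arXiv:1912.06926.

Gelfand, A. E. & Smith, A. F. M. (1990). Sampling-based approaches to calculating marginal densities. *J. Am. Statist. Assoc.* **85**, 398–409.

Geyer, C. J. (1995). Conditioning in Markov chain Monte Carlo. *J. Comp. Graph. Statist.* **4**, 148–54.

Greenwood, P. E., McKeague, I. W. & Wefelmeyer, W. (1996). Outperforming the Gibbs sampler empirical estimator for nearest-neighbor random fields. *Ann. Statist.* **24**, 1433–56.

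Greenwood, P. E., McKeague, I. W. & Wefelmeyer, W. (1998). Information bounds for Gibbs samplers. *Ann. Statist.* **26**, 2128–56.

Karnin, E. D., Greene, J. W. & Hellman, M. E. (1983). On secret sharing systems. *IEEE Trans. Info. Theory* **29**, 35–41.

Liu, J. S., Wong, W. H. & Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

Lovász, L. (1979). On the Shannon capacity of a graph. *IEEE Trans. Info. Theory* **25**, 1–7.

Lyons, T. J. & Zheng, W. A. (1988). A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* **157–158**, 249–71.

McKeague, I. W. & Wefelmeyer, W. (2000). Markov chain Monte Carlo and Rao–Blackwellization. *J. Statist. Plan. Infer.* **85**, 171–82.

Robert, C. P. & Roberts, G. O. (2021). Rao–Blackwellization in the MCMC era. arXiv:2101.01011.

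Taylor, A. B., Hendrickx, J. M. & Glineur, F. (2017). Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Math. Program.* **161**, 307–45.
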